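\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\expect}{\operatorname{\mathbb{E}}}
\DeclareMathOperator{\Int}{INT}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\renewcommand{\vec}{\boldsymbol}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}

\title{The price of tuning-free confidence\\ in Monte Carlo quadrature\\
  of Sobolev functions with unknown norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomized integration in $W_p^s([0,1]^d)$ with at most $n$ function
values and with error guarantees proportional to the unknown norm of the
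integrand. For $s>d/p$, Kunsch showed that one method is optimal at all
confidence levels $1-\delta$ simultaneously. We determine how far this extends
to integer smoothness $1\le s<d/p$. For large $n$ and $e^{-n}\le\delta\le1/8$
we find, up to constants, the exact trade-off between the error of a method at
uncertainty $1/8$ and its error at uncertainty~$\delta$. It follows that a
single method can be of optimal order throughout this range if and only if
\[
  \Bigl(\frac sd\Bigr)^2\ \ge\
  \Bigl(1-\frac1{\min\{2,p\}}\Bigr)\Bigl(\frac1p-\frac sd\Bigr).
\]
For $p=2$ this means $2s/d\ge(\sqrt5-1)/2$. Such a method has to be adaptive.
Ours resamples near its largest observations before deciding whether to keep
them. For $p\le2$, every non-adaptive method with the optimal rate at
uncertainty $1/8$, linear or not, has an error that grows at least polynomially
in~$\delta^{-1}$.
\end{abstract}

\textbf{Keywords.\;} Monte Carlo integration; Sobolev functions;
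information-based complexity; homogeneous methods; adaption; confidence
intervals.

\section{Introduction}

Our task is to approximate
\[
  \Int f=\int_{[0,1]^d}f(\vec x)\,\mathrm d\vec x
\]
for functions from the Sobolev space $W_p^s=W_p^s([0,1]^d)$, where $s,d\in\N$
and $1\le p<\infty$, with the norm
$\|f\|:=(\sum_{|\vec\alpha|_1\le s}\|D^{\vec\alpha}f\|_{L_p}^p)^{1/p}$.
A \emph{method} $A_n$ evaluates $f$ at no more than $n$ nodes and returns a
number $A_n(f)$. Each node, and the output, may depend on a random element
$\omega$ and on the function values seen so far. For fixed $f$ they are assumed
to be measurable in~$\omega$. The method is \emph{non-adaptive} if the nodes
depend on $\omega$ only. Our upper bounds hold for every Borel representative
of~$f$, and our lower bounds need only smooth inputs.

The norm of an integrand is rarely known, so we ask for guarantees that scale
with it. The error at \emph{uncertainty} $\delta$ is
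\begin{equation}\label{eq:error}
  e(A_n,\delta):=\inf\Bigl\{\eps\ge0\colon
    \P\bigl(|A_n(f)-\Int f|>\eps\|f\|\bigr)\le\delta
    \text{ for all }f\in W_p^s\Bigr\}.
\end{equation}
The infimum is attained if it is finite, and it is non-increasing in $\delta$.
For \emph{homogeneous} methods, meaning $A_n(\lambda f)=\lambda A_n(f)$, this
is the usual probabilistic error on the unit ball. Linear rules and their
medians are homogeneous.

For $s>d/p$ the optimal error was found by Kunsch and Rudolf~\cite{KR19}. With
$p':=\min\{2,p\}$, its order is
\begin{equation}\label{eq:high}
  n^{-s/d}\min\Bigl\{1,\Bigl(\frac{\log\delta^{-1}}n\Bigr)^{1-1/p'}\Bigr\}.
\end{equation}
Kunsch~\cite{Ku23} then showed that a linear rule, \emph{stratified control
variates} (SCV), attains \eqref{eq:high} for all $\delta$ at once. For $s<d/p$
he proved that the error of any fixed non-zero linear rule grows polynomially
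in $\delta^{-1}$. A median of about $\log\delta^{-1}$ repetitions reduces this
to a power of $\log\delta^{-1}$, but the user has to commit to $\delta$ in
advance, see \cite[Rem.~2.4 and Thm~3.1]{Ku23}. Is this commitment necessary,
or can some non-linear method share the universality of SCV?

We answer this question. From now on $s<d/p$, and for $0<\delta\le1/8$ we write
\[
  \rho:=\frac sd+1-\frac1p,\qquad L:=\log\delta^{-1},\qquad
  k_\delta:=\frac L{\log L}.
\]
Let $n$ be large and $e^{-n}\le\delta\le1/8$. Our yardstick is the error of
methods that may be tuned to $\delta$,
\begin{equation}\label{eq:r}
  \inf_{A_n}e(A_n,\delta)\asymp
  r(n,\delta):=n^{-s/d}\sqrt{\frac Ln}+\Bigl(\frac{k_\delta}n\Bigr)^{\rho},
\end{equation}
which we verify along the way. The main result concerns the errors of one and
the same method at different confidence levels. Every method satisfies
\begin{equation}\label{eq:product}
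  e(A_n,\tfrac18)^{1-sp/d}\cdot e(A_n,\delta)^{sp/d}
  \ \succeq\ n^{-s/d}\Bigl(\frac{k_\delta}n\Bigr)^{1-1/p}.
\end{equation}
Moreover, \eqref{eq:r}, \eqref{eq:product} and monotonicity in $\delta$ are the
only obstructions. To be precise, put
\begin{equation}\label{eq:Psi}
  \Psi(n,\delta,\eps):=\eps+r(n,\delta)
   +\eps\biggl(\frac{n^{-\rho}\,k_\delta^{1-1/p}}{\eps}\biggr)^{d/(sp)}.
\end{equation}
If $e(A_n,\frac18)=\eps$, then $e(A_n,\delta)\succeq\Psi(n,\delta,\eps)$, see
Theorem~\ref{thm:lower}. Conversely, for each $\eps$ there is one homogeneous
method with $e(A_n,\delta)\preceq\Psi(n,\delta,\eps)$ for all $\delta$ in the
above range, see Theorem~\ref{thm:upper}.

The criterion in the abstract is a consequence, see
Corollary~\ref{cor:threshold}. For instance, tuning can be avoided at no loss
of order on $W_2^1([0,1]^3)$, but not on $W_2^1([0,1]^4)$. We also determine
the trade-off for non-adaptive methods whose error at uncertainty $1/8$ is
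below a constant, see Theorem~\ref{thm:nonada}. They are never universal for
$s<d/p$, although they attain \eqref{eq:r} for each single~$\delta$.

The closest work outside quadrature is by Devroye, Lerasle, Lugosi and
Oliveira \cite[Thm~3.2]{DLLO16}. For i.i.d.\ data of unknown variance they
show that no mean estimator is sub-Gaussian at all confidence levels. Our lower
bounds share their idea that data which are typical for one input are rare,
but not too rare, for a much smaller input. In our setting the method chooses
its nodes, and smoothness allows it to check a suspicious observation. This is
the origin of the threshold. Trimming is classical, see \cite{OOR25} for a
recent analysis, and truncation was used for moments of Sobolev functions
in~\cite{BCLY23}. We choose the trimming level in the manner of
Lepskii~\cite{Lep90}, using sequential tests in the spirit of
Wald~\cite{Wa45}. For linear problems in the deterministic setting, requiring
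homogeneity and non-adaptivity costs at most a factor two~\cite{KK24}.
Heinrich~\cite{He24} showed that adaption can help randomized integration in
spaces with mixed norms. There the gain occurs at fixed confidence, whereas
here it appears only when several confidence levels are considered together.

Section~\ref{sec:upper} contains the algorithms, Section~\ref{sec:lower} the
lower bounds, and Section~\ref{sec:universal} the consequences for universality.

\textbf{Asymptotic notation:} We write $a\preceq b$ if $a\le Cb$ with a
constant that depends only on $s,d,p$, and $a\asymp b$ if $a\preceq b\preceq a$.
All constants $c,C,C_1,\dots$ are of this kind. Throughout, $n\ge n_1(s,d,p)$
is sufficiently large.

\section{Trimmed stratified control variates}\label{sec:upper}

We abbreviate
\[
  \sigma:=\frac sd,\qquad v:=\frac1p,\qquad u:=\frac1q:=v-\sigma>0,\qquad
  \kappa:=\frac{v(1-v)}\sigma,
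\]
so that $\rho=1-u$ and $W_p^s\hookrightarrow L_q$. From
$\sqrt L\le k_\delta\le L^3/2$ we obtain
\begin{equation}\label{eq:klogk}
\begin{aligned}
  k\log k&\ge xL/2 &&\text{if } x\ge1 \text{ and } k\ge xk_\delta,\\
  k\log(2k)&\le3xL &&\text{if } x\le1 \text{ and } 1\le k\le xk_\delta.
\end{aligned}
\end{equation}

Let $\mathcal P^s$ be the space of polynomials of degree less than $s$, and let
$n_0$ be its dimension. For a cube $Q$ of volume $|Q|$ let $\pi_Q$ be the
$L_2(Q)$-orthogonal projection onto $\mathcal P^s$. It extends to $L_1(Q)$ and
preserves the mean. With $|f|_{W_p^s(Q)}$ denoting the semi-norm formed by the
derivatives of order exactly $s$, we have
\begin{equation}\label{eq:local}
\begin{gathered}
  \|\pi_Qf\|_{L_\infty(Q)}\preceq|Q|^{-u}\|f\|_{L_q(Q)},\qquad
  \|f-\pi_Qf\|_{L_q(Q)}\preceq|f|_{W_p^s(Q)},\\
  \|f-\pi_Qf\|_{L_p(Q)}\preceq|Q|^{\sigma}|f|_{W_p^s(Q)}.
\end{gathered}
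\end{equation}
On the unit cube this follows from the Sobolev embedding
\cite[Thm~4.12]{AF03} and the estimate
$\inf_{g\in\mathcal P^s}\|f-g\|\preceq|f|_{W_p^s}$, see
\cite[Thm~3.1.1]{Cia78}. Scaling gives the general case.

We recall the building block of SCV \cite{Ku23}, which uses the randomized
interpolation of Heinrich~\cite{He08}. Fix points
$\vec z_1,\dots,\vec z_{n_0}\in[0,1]^d$ that are unisolvent for
$\mathcal P^s$. Take $\vec\xi,\vec X_1,\dots,\vec X_{n_0}$ independent and
uniform on $[0,1]^d$, let $g\in\mathcal P^s$ interpolate $f$ at the points
$(\vec z_\nu+\vec\xi)/2$, and form
\[
  \Int g+\frac1{n_0}\sum_{\nu=1}^{n_0}[f-g](\vec X_\nu).
\]
This is an unbiased linear rule with $2n_0$ nodes that is exact on
$\mathcal P^s$. Its weights are uniformly bounded, because the Lagrange
polynomials are fixed polynomials in $2\vec x-\vec\xi$.

Split $[0,1]^d$ into $N:=\lfloor(n/(2n_0+1))^{1/d}\rfloor^d\asymp n$ congruent
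cubes $G_i$, the \emph{strata}. On each stratum apply a scaled copy of this
rule, obtaining an unbiased estimate $Y_i$ of $\mu_i:=N\int_{G_i}f$. In
contrast to \cite{Ku23}, all copies are independent, including their shifts.
Every node has a density bounded by $2^dN$.

Let $H_i$ be the largest value of $|f|$ observed in $G_i$, and let
$\vec x_i^*$ be the first node at which it is attained. Then
$|Y_i|\preceq H_i$. Sort the strata so that $H_j^*:=H_{i(j)}$ is
non-increasing in $j$, breaking ties by index. For $1\le k\le N$,
\emph{trimmed SCV} is the non-adaptive homogeneous method
\[
  T_k(f):=\frac1N\sum_{j=k}^NY_{i(j)}.
\]
With $M_j:=jN^{-u}H_j^*$ we have
\begin{equation}\label{eq:step}
  N^\rho\,|T_j(f)-T_{2j}(f)|\preceq M_j\qquad\text{for }2j\le N.
\end{equation}
All methods in this section are homogeneous, so in the proofs we assume
$\|f\|=1$. Then $a_i:=|f|_{W_p^s(G_i)}$ and $b_i:=\|f\|_{L_q(G_i)}$ satisfy
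\begin{equation}\label{eq:ab}
  \sum_ia_i^p\le1,\qquad\sum_ib_i^q\preceq1.
\end{equation}

We begin with a fixed trimming level.

\begin{theorem}\label{thm:trim}
Let $s<d/p$. For $1\le k\le N$ and $0<\delta\le1/8$,
\[
  e(T_k,\delta)\preceq n^{-\sigma}\sqrt{\frac Ln}
   +\Bigl(\frac kn\Bigr)^\rho\bigl(1+k^{-\sigma}\delta^{-4/k}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\Delta_i$ be $N^{-u}$ times the maximum of $|f-\pi_{G_i}f|$ over the nodes
in $G_i$, and put $Z_i:=N^{-u}(Y_i-\mu_i)$. Exactness on $\mathcal P^s$, the
density bound and \eqref{eq:local} give
\[
  |Z_i|\preceq\Delta_i,\qquad \expect\Delta_i^q\preceq a_i^q,\qquad
  N^{-u}H_i\preceq b_i+\Delta_i,\qquad N^{-u}|\mu_i|\le b_i.
\]
Let $k_0:=\lceil k/3\rceil$. Let $I$ consist of the indices of the $k_0-1$
largest $a_i$ and of the $k_0-1$ largest $b_i$. For $i\notin I$ we have
$a_i\le k_0^{-v}$ and $b_i\preceq k^{-u}$. Put
$t:=C_0k_0^{-v}(2/\delta)^{u/k_0}$ with $C_0\ge1$. Then
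\begin{equation}\label{eq:tail-a}
  \sum_{i\notin I}a_i^\nu\le k_0^{1-\nu v}\le k_0t^\nu
  \qquad\text{for }\nu\ge p.
\end{equation}
By Markov's inequality,
$\sum_{i\notin I}\P(\Delta_i>t)\preceq C_0^{-q}k_0(\delta/2)^{1/k_0}$.
If $C_0$ is large, Lemma~\ref{lem:count} shows that with probability at least
$1-\delta/2$ fewer than $k_0$ of these events occur. In that case
$I':=I\cup\{i\colon\Delta_i>t\}$ has at most $3(k_0-1)\le k-1$ elements.

Outside $I'$ we have $N^{-u}H_i\preceq k^{-u}+t$. Hence the same bound holds
for $N^{-u}H_k^*$, and so for all strata that $T_k$ retains. The set of
retained strata and the complement of $I'$ differ in at most $2k$ indices.
Also $\sum_{i\in I'}b_i\preceq k^\rho$ by H\"older's inequality. Therefore
\begin{equation}\label{eq:trim-split}
  N^\rho|T_k(f)-\Int f|\preceq k^\rho+kt
   +\Bigl|\sum_{i\notin I}\widetilde Z_i\Bigr|,
  \qquad\widetilde Z_i:=Z_i\ind_{\{\Delta_i\le t\}}.
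\end{equation}

The $\widetilde Z_i$ are independent with $|\widetilde Z_i|\preceq t$. Since
$\expect Z_i=0$, we get from \eqref{eq:tail-a}
\[
  \sum_{i\notin I}|\expect\widetilde Z_i|
  \preceq t^{1-q}\sum_{i\notin I}a_i^q\preceq kt.
\]
For $p\le2$ take $\nu=\min\{2,q\}$ to find
$\sum_{i\notin I}\expect\widetilde Z_i^2
\preceq t^{2-\nu}\sum_{i\notin I}a_i^\nu\preceq kt^2$.
For $p>2$ this sum is $\preceq\sum_ia_i^2\le N^{1-2v}$. By
Lemma~\ref{lem:bernstein}, with probability at least $1-\delta/2$,
\[
  \Bigl|\sum_{i\notin I}\widetilde Z_i\Bigr|\preceq(k+L)t+N^{1/2-v}\sqrt L.
\]
Insert this into \eqref{eq:trim-split}, and use $k+L\le k\delta^{-1/k}$,
$t\preceq k^{-v}\delta^{-3/k}$ and $1-v=\rho-\sigma$.
\end{proof}

By \eqref{eq:klogk},
\begin{equation}\label{eq:tuned}
  k\ge\frac{16}\sigma\,k_\delta\quad\Longrightarrow\quad
  \delta^{-4/k}\le k^{\sigma/2}\quad\text{and}\quad L\le k\log k.
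\end{equation}
For $\delta\ge e^{-n}$ we have $k_\delta\le n/\log n$. Thus
$k=\lceil16k_\delta/\sigma\rceil\le N$ yields the upper bound in~\eqref{eq:r}.

We now spend at most $N$ further function values on choosing $k$ without
reference to~$\delta$. A large observed value says little about $\|f\|$, as it
may come from a very thin spike. If large values are found again and again
nearby, however, then $\|f\|$ must be large, and keeping the observation is
harmless.

Fix $\tau=\tau(s,d)\in(0,\frac14]$ such that, for every cube $Q$ and
$g\in\mathcal P^s$,
\begin{equation}\label{eq:remez}
  |g|\ge4\tau\|g\|_{L_\infty(Q)}\quad\text{on at least three quarters of }Q.
\end{equation}
Such a $\tau$ exists. Otherwise, scaling and compactness would give a non-zero
polynomial that vanishes on a set of positive measure. Given a target $\eps>0$,
put $E:=\max\{1,\eps N^\rho\}$. Let $K$ be the least power of two with
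$K\ge16n/(\sigma\log n)$, so that $K\le N$.

A \emph{test} is a pair $(j,l)$ of numbers from $\{1,2,4,\dots\}$ with $j<K$
and $l\le\min\{j,K/j\}$. Its \emph{zoom factor} $B_{j,l}$ is the least $d$-th
power of a positive integer with
\[
  B_{j,l}\ge l^\rho\,(j^{1-v}/E)^{1/\sigma},
\]
and its \emph{claim}, a tentative lower bound for the norm, is
\[
  R_{j,l}:=\frac{M_j}{\Gamma_{j,l}},\qquad
  \Gamma_{j,l}:=j^\rho+j^{1-v}B_{j,l}^u.
\]
Split each of the strata $G_i$ with $i\in\{i(1),\dots,i(j)\}$ into $B_{j,l}$
congruent sub-cubes and select the one that contains $\vec x_i^*$. Let
$U_{j,l}$ be the union of the $j$ selected sub-cubes. A \emph{trial} of the
test evaluates $f$ at a fresh uniform point $\vec X\in U_{j,l}$. It is a
\emph{hit} if $|f(\vec X)|\ge\tau H_j^*$.

Test $(j,l)$ starts with the \emph{credit} $\lceil\gamma j\log(2j)\rceil$. At
most $1+\log_2(K/j)$ tests have first entry $j$, so the total credit is
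$\preceq\gamma K\log K+(\log K)^2$. We fix $\gamma=\gamma(s,d,p)>0$ so small
that it is at most $N/2$. The method $A_{n,\eps}$, which we call
\emph{verified SCV}, is as follows.
\begin{enumerate}[(1)]
\item Compute all $Y_i$, $H_i$, $\vec x_i^*$. List the tests by decreasing
  claim, with a fixed rule for ties.
\item Repeat $N$ times, or until all credits are zero: perform a trial of the
  first test in the list with positive credit. Add $7$ to its credit for a hit,
  and subtract $1$ otherwise.
\item Call a test \emph{rejected} if its credit is now zero. Let $\widehat R$
  be the largest claim of a test that is not rejected, or $0$ if there is none.
\item Let $\widehat k$ be twice the largest $j$ with $R_{j,1}>\widehat R$, or
  $1$ if there is none. Return $T_{\widehat k}(f)$.
\end{enumerate}
This uses at most $(2n_0+1)N\le n$ function values. No decision changes when
$f$ is multiplied by a non-zero number, so the method is homogeneous.

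\begin{theorem}\label{thm:upper}
Let $s<d/p$ and $\eps>0$. The method $A_{n,\eps}$, which does not depend on
$\delta$, satisfies
\[
  e(A_{n,\eps},\delta)\preceq\Psi(n,\delta,\eps)
  \qquad\text{for all }e^{-n}\le\delta\le1/8.
\]
\end{theorem}

Let $P_{j,l}$ be the probability of a hit in test $(j,l)$, given step~(1). The
proof rests on two estimates for it.

\begin{lemma}\label{lem:test}
Let $\|f\|=1$ and let $(j,l)$ be a test.
\begin{enumerate}[(a)]
\item We always have $P_{j,l}R_{j,l}\preceq1$.
\item There is a constant $C_1$ such that, for all $\lambda\ge1$,
\[
  \P\bigl(M_j>C_1\lambda\,j^{1-v}B_{j,l}^{-\sigma}
   \ \text{ and }\ P_{j,l}<\tfrac14\bigr)\le\lambda^{-j/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B=B_{j,l}$.

(a) By \eqref{eq:local}, the mean of $|f|$ over a sub-cube $Q\subseteq G_i$ of
volume $(NB)^{-1}$ is at most
\[
  \|\pi_{G_i}f\|_{L_\infty(G_i)}+|Q|^{-u}\|f-\pi_{G_i}f\|_{L_q(G_i)}
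  \preceq N^u(b_i+B^ua_i).
\]
The sub-cubes forming $U_{j,l}$ lie in $j$ distinct strata. By \eqref{eq:ab}
and H\"older's inequality, the mean of $|f|$ over $U_{j,l}$ is thus
$\preceq N^u\Gamma_{j,l}/j$. It is also at least $\tau H_j^*P_{j,l}$.

(b) Split every stratum into $B$ sub-cubes. On each sub-cube $Q$ define
\[
  w:=|f-\pi_Qf|+\frac1{|Q|}\int_Q|f-\pi_Qf|.
\]
Then $\|w\|_{L_p}\preceq(NB)^{-\sigma}$ by \eqref{eq:local}. Put
$t:=C_2\lambda N^uj^{-v}B^{-\sigma}$, and call a stratum \emph{bad} if $w>t$ at
one of its nodes from step~(1). These events are independent. The sum of their
probabilities is at most
\[
  2n_02^dN\,\|w\|_{L_p}^p\,t^{-p}\preceq(C_2\lambda)^{-p}j,
\]
which is at most $j/(2e\lambda)$ for large $C_2$. By Lemma~\ref{lem:count},
fewer than $j/2$ strata are bad, except with probability $\lambda^{-j/2}$.

Suppose this is the case, and that $M_j>C_1\lambda j^{1-v}B^{-\sigma}$ with
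$C_1:=4C_2/\tau$. The latter means $4t<\tau H_j^*$. Consider one of the first
$j$ strata that is not bad, and its selected sub-cube $Q\ni\vec x_i^*$. Since
$w(\vec x_i^*)\le t$, we have $|\pi_Qf(\vec x_i^*)|\ge H_j^*/2$. By
\eqref{eq:remez}, $|\pi_Qf|\ge2\tau H_j^*$ on three quarters of $Q$. The mean
of $|f-\pi_Qf|$ over $Q$ is at most $t$ as well, so
$|f-\pi_Qf|\le4t<\tau H_j^*$ on three quarters of $Q$. Hence
$|f|\ge\tau H_j^*$ on half of $Q$. This applies to more than half of the
selected sub-cubes, so $P_{j,l}\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Throughout, $j$ runs over powers of two. Put
$\Gamma_j:=j^\rho+j^\kappa E^{-u/\sigma}$. The definition of $B_{j,l}$ gives
\begin{equation}\label{eq:Gamma}
  j^{1-v}B_{j,l}^{-\sigma}\le\min\{j^{1-v},El^{-\rho\sigma}\},\qquad
  \Gamma_{j,1}\asymp\Gamma_j,\qquad\Gamma_{j,l}\preceq l^{\rho u}\Gamma_j.
\end{equation}
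Moreover,
\begin{equation}\label{eq:growth}
  \Gamma_j\le2(j/J)^\rho\,\Gamma_J\qquad\text{for }j\le J.
\end{equation}
For $\kappa\ge\rho$ this holds term by term, and for $\kappa<\rho$ we have
$j^\rho\le\Gamma_j\le2j^\rho$.

Fix $\delta$ and put $x:=\max\{16/\sigma,30/\gamma\}$. Let $k$ be the minimum
of $K$ and the least power of two that is at least $xk_\delta$. Then
$k\asymp k_\delta$, and \eqref{eq:tuned} applies. We compare $T_{\widehat k}$
with $T_k$ on the intersection of four events, each of which fails with
probability at most $\delta/4$.

\emph{Event 1: $|T_k(f)-\Int f|\preceq r(n,\delta)$.}
This is Theorem~\ref{thm:trim} at uncertainty $\delta/4$, together with
\eqref{eq:tuned}.

\emph{Event 2: $\widehat R\le C_3$ for a large constant $C_3$.}
Condition on step~(1), and call a test \emph{false} if its claim exceeds $C_3$.
By Lemma~\ref{lem:test}(a), a trial of a false test is a hit with probability
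at most $C/C_3$, whatever happened before. If $\widehat R>C_3$, then some false
test had positive credit at all times. Hence $N$ trials were performed, all of
them for false tests. If $h$ of them were hits, the final total credit is at
most $N/2+8h-N$, which forces $h\ge N/16$. A union bound over the positions of
the hits bounds the probability by $2^N(C/C_3)^{N/16}$. For large $C_3$ this is
at most $e^{-n}/4\le\delta/4$.

\emph{Event 3: no test with $j\ge k$ and $P_{j,l}\ge1/4$ is rejected.}
For $k=K$ there are no such tests. Otherwise $k\ge xk_\delta$, so for $j\ge k$
we have $\gamma j/10\ge3$ and, by \eqref{eq:klogk},
$\gamma j\log(2j)/10\ge L$. Given step~(1), we may generate an infinite
i.i.d.\ sequence of trials for each test in advance. At most $j$ tests have
first entry $j$, so by Lemma~\ref{lem:ruin} the failure probability is at most
\[
  \sum_{j\ge k}j\,e^{-\gamma j\log(2j)/5}
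  \le\delta\sum_{j\ge k}j\,(2j)^{-3}\le\delta/4.
\]

\emph{Event 4: every test satisfies $P_{j,l}\ge1/4$ or
$M_j\le C_1\lambda_jj^{1-v}B_{j,l}^{-\sigma}$, where
$\lambda_j:=e^6\delta^{-2/j}$.}
By Lemma~\ref{lem:test}(b), this fails with probability at most
$\delta\sum_jje^{-3j}\le\delta/4$.

We simplify the bound in Event 4 using \eqref{eq:Gamma}. For $j\ge L$ it is
$\preceq El^{-\rho\sigma}$. For $k\le j<L$ we use \eqref{eq:tuned} and
$l\le j$, and find that it is
\[
  \preceq k^{\sigma/4}j^{1-v}
  \le k^{\sigma/4}L^{1-v+\sigma/4}\,l^{-\sigma/4}
  \preceq k^\rho\,l^{-\sigma/4}.
\]
Put $\alpha:=\rho\sigma/4$ and $\Lambda:=C(E+k^\rho)$ with $C$ large. A test
that is not rejected has $R_{j,l}\le\widehat R$. Thus Events 3 and 4 imply
\begin{equation}\label{eq:key}
  M_j\le\max\bigl\{\Lambda l^{-\alpha},\ \Gamma_{j,l}\widehat R\bigr\}
  \qquad\text{for all tests with }j\ge k.
\end{equation}

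Now assume that all four events occur. If $\widehat k\le k$, then step~(4)
gives $M_j\le\Gamma_{j,1}\widehat R\preceq\Gamma_j$ for $\widehat k\le j<k$.
By \eqref{eq:step} and \eqref{eq:growth},
\[
  N^\rho|T_{\widehat k}(f)-T_k(f)|\preceq\Gamma_k.
\]
If $\widehat k>k$, then $J:=\widehat k/2$ satisfies $k\le J<K$ and
$M_J>\Gamma_{J,1}\widehat R$. So \eqref{eq:key} forces $M_J\le\Lambda$, and
hence $\Gamma_J\widehat R\preceq\Lambda$. For $k\le j\le J$ apply
\eqref{eq:key} with $l=\min\{j,J/j\}$. By \eqref{eq:Gamma} and
\eqref{eq:growth},
\[
  \Gamma_{j,l}\widehat R\preceq(J/j)^{\rho u}(j/J)^\rho\Lambda
  =(j/J)^{\rho^2}\Lambda.
\]
Consequently,
\[
  N^\rho|T_{\widehat k}(f)-T_k(f)|\preceq\sum_{k\le j\le J}M_j
  \preceq\Lambda\sum_{k\le j\le J}
   \bigl(j^{-\alpha}+(j/J)^\alpha+(j/J)^{\rho^2}\bigr)\preceq\Lambda.
\]
In both cases
\[
  |A_{n,\eps}(f)-\Int f|\preceq r(n,\delta)
   +N^{-\rho}\bigl(E+k^\rho+k^\kappa E^{-u/\sigma}\bigr).
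\]
Since $\eps N^\rho\le E\le1+\eps N^\rho$ and $1+u/\sigma=v/\sigma=d/(sp)$, the
right-hand side is $\preceq\Psi(n,\delta,\eps)$.
\end{proof}

\begin{remark}[Known norm]
If the bound $\|f\|\le1$ is known, Theorem~\ref{thm:trim} provides confidence
intervals of radius $\preceq r(n,\delta)$ for all $e^{-n}\le\delta\le1/8$ from a
single sample. These can be merged by the intersection method of
\cite[Sec.~4.2]{DLLO16}, without further evaluations. The result is not
homogeneous, and its guarantee does not improve when $\|f\|$ is much smaller
than the assumed bound. The trade-offs in the next section concern the
criterion~\eqref{eq:error}.
\end{remark}

\section{Lower bounds for low smoothness}\label{sec:lower}

Kunsch and Rudolf \cite[Thm~1]{KR19} (Theorem~2.3 in the first arXiv version)
proved that \eqref{eq:high} is a lower bound for the error on the unit ball.
This holds for all methods, including adaptive ones, for all $s,p,d$, and for
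$\delta<1/4$. The error \eqref{eq:error} is at least as large, so
\begin{equation}\label{eq:KR}
  e(A_n,\delta)\succeq n^{-\sigma}\sqrt{L/n}+n^{-\rho}
  \qquad\text{for }e^{-n}\le\delta\le1/8.
\end{equation}

Fix a smooth function $\psi\ge0$ with compact support in $(0,1)^d$ and
$\|\psi\|=1$, and let $\gamma_0:=\Int\psi>0$. Split the unit cube into $D=m^d$
congruent cells. For the cell $Q=(\vec i+[0,1)^d)/m$ put
$\psi_Q(\vec x):=D^u\psi(m\vec x-\vec i)$. For a set $S$ of cells, the function
$f_S:=\sum_{Q\in S}\psi_Q$ satisfies
\begin{equation}\label{eq:bumps}
  \|f_S\|\le(\#S)^v,\qquad\Int f_S=\gamma_0D^{-\rho}\,\#S.
\end{equation}

We first show that, on a random node set, a bump can be imitated by a few thin
spikes.

\begin{lemma}\label{lem:imitate}
Let $s<d/p$. There are constants $c_4>0$ and $C_4\ge1$ with the following
property. Let $\mathcal X$ be a random set of at most $n$ points and let
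$k\in\{1,\dots,n\}$. Then there is a smooth $\varphi$ with $\|\varphi\|\le1$
and $\Int\varphi\ge c_4(k/n)^\rho$ such that, for every event $\mathcal E$ with
$\P(\mathcal E)\ge1/2$ and every $\eta\in(0,1]$, some smooth $g$ satisfies
\begin{gather*}
  \|g\|\le C_4k^\sigma\eta^u,\qquad0\le\Int g\le C_4\eta\Int\varphi,\\
  \P\bigl(\mathcal E\cap\{g=\varphi\text{ on }\mathcal X\}\bigr)>(\eta/C_4)^k.
\end{gather*}
\end{lemma}

\begin{proof}
Let $D$ be the least $d$-th power with $D\ge8n/k$. Some cell $Q$ contains at
most $k/8$ points of $\mathcal X$ on average, and hence at most $k$ points with
probability at least $7/8$. Take $\varphi:=\psi_Q$.

Split $Q$ into $B$ congruent sub-cubes, where $B$ is the least $d$-th power
with $B\ge k/\eta$. There are at most $(eB/k)^k\le(2^de/\eta)^k$ unions of at
most $k$ sub-cubes. So for one such union $U$,
\[
  \P\bigl(\mathcal E\cap\{\mathcal X\cap Q\subseteq U\}\bigr)
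  \ge\tfrac38\bigl(\eta/(2^de)\bigr)^k.
\]
The sub-cubes have side length $h=(DB)^{-1/d}$. Mollifying the indicator of the
$h/2$-neighbourhood of $U$ gives a smooth function $0\le\chi\le1$ with $\chi=1$
on $U$, with support of volume at most $3^dk/(DB)$, and with derivatives up to
order $s$ bounded by $Ch^{-s}$. Put $g:=\chi\varphi$. Then $g=\varphi$ on $U$
and outside $Q$. By the Leibniz rule,
\[
  \|g\|\preceq D^u(DB)^\sigma\Bigl(\frac k{DB}\Bigr)^v
  =k^vB^{-u}\le k^\sigma\eta^u.
\]
Finally, $\Int g\preceq D^uk/(DB)\le\eta D^{-\rho}$.
\end{proof}

The next theorem shows that verified SCV cannot be improved.

\begin{theorem}\label{thm:lower}
Let $s<d/p$, and let $A_n$ be any method, adaptive or not, with
$\eps:=e(A_n,\frac18)<\infty$. Then
\[
  e(A_n,\delta)\succeq\Psi(n,\delta,\eps)
  \qquad\text{for all }e^{-n}\le\delta\le1/8.
\]
\end{theorem}

\begin{proof}
We have $e(A_n,\delta)\ge\eps\succeq n^{-\rho}$. In view of \eqref{eq:KR}, only
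the term $(k_\delta/n)^\rho$ and the last term of \eqref{eq:Psi} remain. Let
$k:=\lfloor xk_\delta\rfloor$, where $x\in(0,1]$ is a small constant. If $k=0$,
then $k_\delta\preceq1$ and both terms are $\preceq\eps$. So assume
$1\le k\le n$, whence $k\asymp k_\delta$. Below we construct two events of
probability greater than $\exp(-Ck\log(2k))$, with $C$ independent of $x$. By
\eqref{eq:klogk}, we can choose $x$ so that these probabilities exceed $\delta$.

\emph{Step 1: a bump with holes.}
Apply Lemma~\ref{lem:imitate} to the set $\mathcal X$ of nodes that $A_n$ uses
for the zero input. One of the events $\{A_n(0)\le0\}$ and $\{A_n(0)\ge0\}$ has
probability at least $1/2$; call it $\mathcal E$. Take $\eta=ck^{-\sigma/u}$
with $c$ so small that $\|g\|\le1$ and $\Int g\le\frac12\Int\varphi$. Let
$f=(\varphi-g)/2$ in the first case and $f=(g-\varphi)/2$ in the second, so
that $\|f\|\le1$. With probability greater than
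$(\eta/C_4)^k\ge\exp(-Ck\log(2k))$, the event $\mathcal E$ occurs and $f$
vanishes on $\mathcal X$. Then $A_n(f)=A_n(0)$, and the error is at least
$\frac14\Int\varphi$. Hence $e(A_n,\delta)\succeq(k_\delta/n)^\rho$. This also
completes the proof of~\eqref{eq:r}.

\emph{Step 2: deleting the bumps that were not seen.}
Put
\[
  \zeta:=\bigl(n^{-\rho}k^{1-v}/\eps\bigr)^{1/\sigma}\preceq k^{1/\sigma}.
\]
We have to show $e(A_n,\delta)\succeq\eps\zeta^v$. Let $c_5>0$ be a small
constant, fixed below. If $\zeta\le256/c_5$, the claim follows from
$e(A_n,\delta)\ge\eps$. Otherwise let $D$ be the least $d$-th power with
$D\ge c_5n\zeta$, and put
\[
  \vartheta:=\frac k{8n},\qquad M:=\vartheta D.
\]
Then $D\le2^dc_5n\zeta$ and $32k\le M\preceq k^{1+1/\sigma}$. Further,
\[
  D^{-\rho}M^{1-v}=\vartheta^{1-v}D^{-\sigma}
  \ge\tfrac18(2^dc_5)^{-\sigma}\eps.
\]
We choose $c_5$ so small that this implies
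\begin{equation}\label{eq:visible}
  \eps\,(2M)^v\le\tfrac14\gamma_0D^{-\rho}M.
\end{equation}

Let $S$ contain each of the $D$ cells with probability $\vartheta$,
independently of the other cells and of $\omega$. Let $V\subseteq S$ be the set
of cells of $S$ in which $A_n$ places a node when run on $f_S$. Whenever the
method enters a cell for the first time, that cell belongs to $S$ with
conditional probability $\vartheta$. Hence $\expect\#V\le n\vartheta=k/8$. Each
of the events
\[
  M/2\le\#S\le2M,\qquad\#V\le k,\qquad|A_n(f_S)-\Int f_S|\le\eps\|f_S\|
\]
has probability at least $7/8$, by Chebyshev's inequality, by Markov's
inequality, and by the definition of $\eps$, respectively. By Fubini's theorem,
\eqref{eq:bumps} and \eqref{eq:visible}, there is a fixed set $S$ with
$\#S\le2M$ such that
\[
  \P\bigl(\#V\le k\ \text{ and }\
   A_n(f_S)\ge\tfrac14\gamma_0D^{-\rho}M\bigr)\ge\tfrac58.
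\]
This set has at most $(2M+1)^k$ subsets with at most $k$ elements. So there is
a fixed $U\subseteq S$ with $\#U\le k$ and
\[
  \P\bigl(V=U\ \text{ and }\ A_n(f_S)\ge\tfrac14\gamma_0D^{-\rho}M\bigr)
  \ge\tfrac58(2M+1)^{-k}>\exp(-Ck\log(2k)).
\]

On this event, $f_U$ agrees with $f_S$ at every node used for $f_S$. By
induction over the nodes, the method runs identically on both inputs, and
$A_n(f_U)=A_n(f_S)$. But $\Int f_U\le\frac1{32}\gamma_0D^{-\rho}M$ and
$\|f_U\|\le k^v$. Therefore
\[
  e(A_n,\delta)\ge\tfrac18\gamma_0D^{-\rho}Mk^{-v}
  =\tfrac18\gamma_0\vartheta D^uk^{-v}
  \succeq n^{-\rho}k^{1-v}\zeta^u=\eps\zeta^v.\qedhere
\]
\end{proof}

Raising the bound from Step 2 to the power $sp/d$ gives \eqref{eq:product}.
Without adaption the trade-off is much steeper, and a fixed trimming level is
the best one can do.

\begin{theorem}\label{thm:nonada}
Let $s<d/p$. There is a constant $\eps_0>0$ such that for every non-adaptive
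method $A_n$ with $\eps:=e(A_n,\frac18)\le\eps_0$ there is an integer
$k\asymp n\eps^{1/\rho}$ with
\begin{equation}\label{eq:nonada}
  e(A_n,\delta)\succeq\Bigl(\frac kn\Bigr)^\rho
   \bigl(1+k^{-\sigma}\delta^{-u/k}\bigr)
  \qquad\text{for all }0<\delta\le1/8.
\end{equation}
Moreover, $k':=\lceil4qk\rceil\le N$, and
$e(T_{k'},\delta)\preceq e(A_n,\delta)$ for all $0<\delta\le1/8$.
\end{theorem}

\begin{proof}
Take $k:=\lceil n(4\eps/c_4)^{1/\rho}\rceil$. By \eqref{eq:KR} we have
$(k/n)^\rho\asymp\eps\le e(A_n,\delta)$. If $\eps_0$ is small, then $k'\le N$.
Apply Lemma~\ref{lem:imitate} to the nodes of $A_n$. Since
$\Int\varphi\ge4\eps$, the event
$\mathcal E:=\{A_n(\varphi)\ge\frac34\Int\varphi\}$ has probability at least
$7/8$. Put $\eta:=C_4\delta^{1/k}$.

If $C_4\eta>1/4$, then $\delta^{-1/k}\preceq1$ and \eqref{eq:nonada} is clear.
Otherwise $\Int g\le\frac14\Int\varphi$, while
$A_n(g)=A_n(\varphi)\ge\frac34\Int\varphi$ with probability greater than
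$\delta$. Thus $e(A_n,\delta)\,C_4k^\sigma\eta^u\ge\frac12\Int\varphi$, which
proves \eqref{eq:nonada}.

As $k'\asymp k$ and $4/k'\le u/k$, the second term in Theorem~\ref{thm:trim}
for $T_{k'}$ is dominated by \eqref{eq:nonada}. The first term is dominated by
\eqref{eq:KR} if $L\le n$. If $L>n$, it is at most
\[
  n^{-\sigma}\frac Ln\le n^{-\sigma}\Bigl(\frac kn\Bigr)^{1-v}\frac Lk
  \le q\Bigl(\frac kn\Bigr)^\rho k^{-\sigma}\delta^{-u/k}.\qedhere
\]
\end{proof}

\section{Universal methods}\label{sec:universal}

Call a family $(A_n)$ \emph{universal} if $e(A_n,\delta)\preceq r(n,\delta)$
for all large $n$ and all $e^{-n}\le\delta\le1/8$. By \eqref{eq:r}, this means
that it is as good, up to a constant, as the best method tuned to $\delta$. In
this section constants may also depend on the family. Note that
$r(n,\frac18)\asymp n^{-(\sigma+1-1/p')}$.

\begin{corollary}\label{cor:threshold}
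Let $s,d\in\N$ and $1\le p<\infty$ with $s<d/p$.
\begin{enumerate}[(a)]
\item A universal family exists if and only if
\[
  \Bigl(\frac sd\Bigr)^2\ge
  \Bigl(1-\frac1{p'}\Bigr)\Bigl(\frac1p-\frac sd\Bigr).
\]
\item Let $p\le2$. Every family with $e(A_n,\frac18)\preceq n^{-\rho}$
satisfies
\[
  e(A_n,\delta)\succeq n^{-\rho}
  \biggl(\frac{\log\delta^{-1}}{\log\log\delta^{-1}}\biggr)^{\max\{\rho,\kappa\}},
  \qquad\kappa=\frac d{sp}\Bigl(1-\frac1p\Bigr),
\]
for $e^{-n}\le\delta\le1/8$. Verified SCV with $\eps=n^{-\rho}$ attains this
order throughout that range.
\item Every non-adaptive family with $e(A_n,\frac18)\preceq r(n,\frac18)$
satisfies $e(A_n,e^{-n})\to\infty$. In particular, no non-adaptive family is
universal. For $p\le2$, such a family satisfies
$e(A_n,\delta)\succeq n^{-\rho}\delta^{-c}$ for some $c>0$ and all
$0<\delta\le1/8$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorems~\ref{thm:upper} and~\ref{thm:lower}, a universal family exists
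if and only if the last term of \eqref{eq:Psi}, taken at
$\eps=n^{-(\sigma+1-1/p')}$, is $\preceq r(n,\delta)$ on the whole range. This
term equals $(k_\delta/n)^\rho F(k_\delta)$, where
\[
  F(k):=k^{\kappa-\rho}\,n^{-(1/p'-v)u/\sigma},\qquad
  \kappa-\rho=\frac{(1-v)u-\sigma^2}\sigma.
\]
The function $F$ is monotone, $F(1)\le1$, and $F(n)=n^\beta$ with
$\beta:=((1-1/p')u-\sigma^2)/\sigma$. If $\beta\le0$, then $F\le1$ on $[1,n]$,
and a universal family exists. If $\beta>0$, take $\delta=e^{-n}$. Then
$k_\delta=n/\log n$ and $r(n,\delta)\asymp(k_\delta/n)^\rho$, whereas
$F(k_\delta)=n^\beta(\log n)^{\rho-\kappa}\to\infty$.

(b) Here $e(A_n,\frac18)\asymp n^{-\rho}$ by \eqref{eq:KR}. For $p\le2$ and
$L\le n$ we have
$n^{-\sigma}\sqrt{L/n}\le n^{-\rho}L^{1-v}\preceq(k_\delta/n)^\rho$. Hence
$\Psi(n,\delta,n^{-\rho})\asymp n^{-\rho}(k_\delta^\rho+k_\delta^\kappa)$, and
the same two theorems apply.

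(c) In Theorem~\ref{thm:nonada} we have $k\preceq n^{(1/p'-v)/\rho}$. The
exponent is less than $1$, and it is $0$ for $p\le2$. Both claims now follow
from \eqref{eq:nonada}.
\end{proof}

\begin{remark}[Examples]
For $p=1$ the condition in (a) always holds. For $p=2$ and $y=2s/d$ it reads
$y^2+y\ge1$, that is, $y\ge(\sqrt5-1)/2$. Consider $W_2^1([0,1]^d)$ with
$d\ge3$. A method tuned to $\delta$ pays the factor $k_\delta^{1/2+1/d}$ on top
of the rate $n^{-1/2-1/d}$. The best method that keeps this rate at uncertainty
$1/8$ pays the same for $d=3$, but it pays $k_\delta^{d/4}$ for $d\ge4$. If it
is required to be non-adaptive, it pays at least a power of $\delta^{-1}$ for
every $d\ge3$.
\end{remark}

\begin{remark}[Scope]
Unlike the bounds for SCV in \cite{Ku23}, our upper bounds involve the full
Sobolev norm rather than the semi-norm, and the zoom factors depend on $p$. We
have not optimized any constants. The boundary case $s=d/p$, and the exact
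trade-off for adaptive methods when $\delta<e^{-n}$, are not treated here.
\end{remark}

\appendix
\section{Stochastic inequalities}

We record three standard facts in the form in which they are used.

\begin{lemma}\label{lem:count}
Let $X$ count how many of finitely many independent events occur, and let
$\expect X\le a$ with $a>0$. Then $\P(X\ge y)\le(ea/y)^y$ for all $y>0$.
\end{lemma}

\begin{proof}
This is trivial for $y\le a$. Otherwise put $z=y/a$ and use
$\P(X\ge y)\le z^{-y}\expect z^X\le z^{-y}e^{a(z-1)}$.
\end{proof}

The next one is Bernstein's inequality, see \cite[Thm~2.10]{BLM13}.

\begin{lemma}\label{lem:bernstein}
Let $Z_1,\dots,Z_m$ be independent with $|Z_i|\le t$ and
$\sum_i\expect Z_i^2\le V$. For $y>0$, with probability at least $1-2e^{-y}$,
\[
  \Bigl|\sum_i(Z_i-\expect Z_i)\Bigr|\le\sqrt{2Vy}+ty.
\]
\end{lemma}

\begin{lemma}\label{lem:ruin}
Consider a random walk that starts at $m\in\N$ and has i.i.d.\ steps, equal to
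$+7$ with probability at least $1/4$ and to $-1$ otherwise. It reaches $0$ with
probability at most $e^{-m/5}$.
\end{lemma}

\begin{proof}
Let $W_\nu$ be the position after $\nu$ steps. Since
$\frac34\cdot\frac54+\frac14(\frac45)^7<1$, the process $(4/5)^{W_\nu}$ is a
non-negative supermartingale. It reaches $1$ with probability at most
$(4/5)^m\le e^{-m/5}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF03} R.~A. Adams and J.~J.~F. Fournier.
\emph{Sobolev Spaces}. 2nd ed., Academic Press, 2003.

\bibitem{BCLY23} J.~Blanchet, H.~Chen, Y.~Lu, and L.~Ying.
When can regression-adjusted control variates help? Rare events, Sobolev
embedding and minimax optimality. NeurIPS 2023. arXiv:2305.16527.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Cia78} P.~G. Ciarlet.
\emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.

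\bibitem{DLLO16} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira.
Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44 (2016), 2695--2725.
arXiv:1509.05845.

\bibitem{He08} S.~Heinrich. Randomized approximation of Sobolev embeddings.
In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2006}, Springer, 2008,
445--459.

\bibitem{He24} S.~Heinrich. Randomized complexity of mean computation and the
adaption problem. arXiv:2401.14100, 2024.

\bibitem{KK24} D.~Krieg and P.~Kritzer. Homogeneous algorithms and solvable
problems on cones. arXiv:2311.15767, version of March 2024.

\bibitem{Ku23} R.~J. Kunsch. Linear Monte Carlo quadrature with optimal
confidence intervals. arXiv:2309.09059, 2023.

\bibitem{KR19} R.~J. Kunsch and D.~Rudolf. Optimal confidence for Monte Carlo
integration of smooth functions. \emph{Adv. Comput. Math.} 45 (2019),
3095--3122. arXiv:1809.09890.

\bibitem{Lep90} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian
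white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{OOR25} R.~I. Oliveira, P.~Orenstein, and Z.~F. Rico.
Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

\bibitem{Wa45} A.~Wald. Sequential tests of statistical hypotheses.
\emph{Ann. Math. Statist.} 16 (1945), 117--186.

\end{thebibliography}

\end{document}
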